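\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\rprox}{\operatorname{Rprox}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal rates for plug-and-play with a unit-stepsize\\ proximal denoiser and a convex data term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proximal denoiser gives the proximal operator of an $M$-weakly convex regularizer $\phi$ at stepsize one only. For this reason, convergent Plug-and-Play (PnP) algorithms for $\lambda f+\phi$ often restrict the regularization parameter $\lambda$, or slow down as it grows. We determine how much of this loss is unavoidable when $f$ is convex and $L_f$-smooth, the denoiser is Lipschitz, and only denoiser calls are counted. When the strong convexity of $\lambda f$ exceeds $M$, we find in closed form the best dimension-free linear rate of deterministic algorithms, and an explicit scheme that attains it. In the nonconvex case, we give a single-loop scheme that converges for every $\lambda$ on coercive definable problems. For $M\le1/2$ and $\lambda L_fM\ge1$, its squared stationarity measure is of order $\sqrt{\lambda L_fM}/N$ after $N\ge\lambda L_f/M$ calls, and no deterministic algorithm has a better dimension-free order. Finally, for least-squares data terms and linear schemes with predetermined coefficients, we locate the exact point beyond which a convergent scheme must amplify unobserved directions more slowly than the denoiser does. It is $\lambda L_fM=(2-M)^2$.
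\end{abstract}

\section{Introduction}

We ask how many evaluations of a denoiser are needed to treat the image restoration problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^n}\ F(x):=\lambda f(x)+\phi(x).
\end{equation}
The data-fidelity term $f$ is convex. The main example is the least-squares term $\frac12\norm{Ax-y}^2$, whose gradient has Lipschitz constant $L_f=\norm{A}^2$. The regularizer $\phi$ is $M$-weakly convex with $M<1$, and it is known only through a denoiser $D=\prox_\phi$. Accurate measurements call for a large parameter $\lambda$.

\paragraph{Plug-and-Play with a proximal denoiser}
PnP methods~\cite{VBW} put a denoiser in the place of a proximal step. A denoiser that is the gradient of a convex function is a true proximal operator~\cite{GN}, and networks can be trained towards this property by asking that $\id-D$ be a gradient with Lipschitz constant $L_g<1$~\cite{HLP}. The network does not provide $\prox_{\tau\phi}$ for $\tau\neq1$, so every stepsize condition becomes a condition on the problem.

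Hurault, Chambolle, Leclaire and Papadakis~\cite{HCLP} studied this obstacle and gave two answers. Their relaxed Proximal Gradient Descent ($\alpha$PGD) has stationary cluster points when $\lambda L_fM<1$. Their Douglas-Rachford Splitting (DRS) accepts every $\lambda$ when $L_g$ is below a bound smaller than $1/2$. Outside these ranges they average $D$ with the identity, which changes $\phi$.

Later works keep $\phi$ and spend more computation. Tapia-Riera, Castera and Papadakis~\cite{TCP} reach every $\lambda$ by relaxing the Chambolle-Pock method with a weight of order $1/(\lambda L_f)$, and they report that the method then slows down. Parenti, Bonettini and Prato~\cite{PBP} and Pritchard and Parhi~\cite{PP} compute rescaled proximal operators inexactly. These results do not say which part of the extra cost is necessary. The usual complexity theory of composite problems does not say it either, since it counts gradients of $f$ and grants proximal steps of any size. In PnP, the function $f$ is explicit and the expensive operation is the proximal step, whose size is fixed.

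\subsection*{Contributions and outline}

We consider denoisers $D=\nabla h$ with $a\id\preceq\nabla^2h\preceq b\id$ and $0\le a<1$, so that $M=1-1/b$. The curvature of $f$ lies between $\mu_f\ge0$ and $L_f$. Section~\ref{sec:defs} collects the known results that we use.

In Section~\ref{sec:den}, we reduce~\eqref{eq:pb} to the sum of a convex function and a smooth function with curvature between
\begin{equation}\label{eq:eta}
\mu=\eta(\lambda\mu_f)\quad\text{and}\quad L=\eta(\lambda L_f),\qquad\text{where }\ \eta(s)=\frac{1+b(s-1)}{1+a(s-1)}.
\end{equation}
We then show that one denoiser call and one stored vector can stand in for a proximal step of any size, up to an error that telescopes.

In Section~\ref{sec:cvx}, we assume $\lambda\mu_f>M$, that is $\mu>0$. We prove that the best dimension-free linear rate per denoiser call, among all deterministic algorithms with full knowledge of $f$, is exactly
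\begin{equation}\label{eq:rstar}
r^*=\max\left\{1-\sqrt\mu,\ \ 1-\frac1{\sqrt L},\ \ \frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\right\}
\end{equation}
(Theorem~\ref{thm:minimax}). The last term is the Chebyshev rate for linear systems, and the first two come from the unit stepsize. A modified Peaceman-Rachford scheme attains $r^*$. For least squares, one gradient of $f$ per denoiser call is enough.

In Section~\ref{sec:ncvx}, $F$ may be nonconvex. We give a single-loop scheme whose iterates converge for every $\lambda$, with $\phi$ unchanged, when $F$ is coercive and $f,h$ are definable (Theorem~\ref{thm:conv}). For $a=0$, $M\le1/2$, $\lambda L_fM\ge1$ and $N\ge\lambda L_f/M$, its squared stationarity measure after $N$ calls has order $\sqrt{\lambda L_fM}/N$. This order is optimal among deterministic algorithms in large dimension (Theorem~\ref{thm:complexity}).

In Section~\ref{sec:range}, we consider least squares and linear schemes with predetermined, possibly time-varying, coefficients. We ask for which $\lambda$ such a scheme can converge while amplifying an unobserved direction as fast as $D$ itself, as PGD, $\alpha$PGD and standard DRS do. For $a=0$ the threshold is $\lambda L_fM=(2-M)^2$, so the product form of the condition in~\cite{HCLP} is forced. For denoisers with an $L_g$-Lipschitz residual, every $\lambda$ is admissible if and only if $L_g\le2\sqrt2-2$ (Corollary~\ref{cor:range}).

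\section{Definitions and known results}\label{sec:defs}

\subsection{Definitions}

For $-\infty<\mu\le L\le+\infty$, let $\FF[\mu,L]$ be the set of proper lower semicontinuous functions $g$ such that $g-\frac\mu2\norm{\cdot}^2$ is convex and, if $L<\infty$, $g$ is finite and $\frac L2\norm{\cdot}^2-g$ is convex. When $L<\infty$, the gradient of $g$ is $\max(|\mu|,|L|)$-Lipschitz and
\begin{equation}\label{eq:descent}
\tfrac\mu2\norm{x-y}^2\le g(x)-g(y)-\ip{\nabla g(y)}{x-y}\le\tfrac L2\norm{x-y}^2 .
\end{equation}
If $t>0$ and $1+t\mu>0$, the duality between smoothness and strong convexity shows that
\begin{equation}\label{eq:proxclass}
\prox_{tg}\text{ is the gradient of a function in }\FF\big[\tfrac1{1+tL},\tfrac1{1+t\mu}\big].
\end{equation}
We write $\rprox=2\prox-\id$, and $\partial$ for the limiting subdifferential. \emph{Definable} refers to one fixed o-minimal structure. The real exponential field is an example, and it contains semialgebraic functions and softplus networks. The letters $c,C$ denote positive constants that may change from line to line.

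\subsection{Useful results}

\begin{lemma}[Uniform Kurdyka-{\L}ojasiewicz inequality {\cite{BDLS}, \cite[Lemma~6]{BST}}]\label{lem:KL}
Let $E$ be proper, lower semicontinuous and definable, and equal to a real constant $E^*$ on a compact set $\Omega$. There are $\epsilon>0$ and a continuous concave $\Phi:[0,\epsilon)\to\R_+$, of class $\mathcal C^1$ with $\Phi'>0$ on $(0,\epsilon)$, such that
\[
\Phi'(E(\xi)-E^*)\,\dist(0,\partial E(\xi))\ge1
\]
whenever $\dist(\xi,\Omega)<\epsilon$ and $0<E(\xi)-E^*<\epsilon$.
\end{lemma}

\begin{lemma}[Drori and Taylor \cite{DT}, see also \cite{TD}]\label{lem:DT}
Let $0<\mu<L<\infty$. There are numbers $\delta_N$ with $\delta_N^{1/N}\to1-\sqrt{\mu/L}$ such that the following holds in dimension large enough with respect to $N$. For every $z_0$ and every deterministic method making $N$ queries to $(g,\nabla g)$, some $g\in\FF[\mu,L]$ has its minimizer within distance $1$ of $z_0$ and at distance at least $\delta_N$ from the output.
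\end{lemma}

\begin{lemma}[Remez inequality {\cite[Section~5.1]{BE}}]\label{lem:remez}
Let $p$ be a real polynomial of degree at most $N$ with $|p|\le1$ on a subset of $[0,1]$ of measure $\ell>0$. Then $|p|\le T_N(2/\ell-1)$ on $[0,1]$, where $T_N$ is the Chebyshev polynomial.
\end{lemma}

\section{Proximal Denoiser with virtual stepsize}\label{sec:den}

\subsection{Setting}

Throughout the paper, $\lambda>0$ and
\begin{equation}\label{eq:class}
D=\nabla h,\quad h\in\FF[a,b],\quad 0\le a<1,\quad a<b<\infty,\qquad f\in\FF[\mu_f,L_f],\quad\mu_f\ge0 .
\end{equation}
The value $L_f=\infty$, which covers nonsmooth $f$, is allowed only when $a>0$. We then set $\eta(\infty)=b/a$. We have $D=\prox_\phi$ for $\phi=h^*-\frac12\norm{\cdot}^2$, which is $M$-weakly convex with $M=1-1/b$. The denoisers of~\cite{HCLP} correspond to $a=1-L_g$ and $b=1+L_g$.

An \emph{algorithm with $N$ calls} is deterministic. It knows $f$, $\lambda$, the constants in~\eqref{eq:class} and a starting point $z_0$. It queries $(h(z),D(z))$ at $N$ adaptively chosen points and returns a point of $\R^n$. All other computations are free.

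\subsection{Normalized problem}

Write $h=\frac a2\norm{\cdot}^2+(b-a)\chi$, so that $\chi\in\FF[0,1]$. Then $\psi=\chi^*-\frac12\norm{\cdot}^2$ is convex, and
\[
P:=\prox_\psi=\nabla\chi=\frac{D-a\id}{b-a}
\]
costs one call. Define $E=Q+\psi$, where
\begin{equation}\label{eq:Q}
Q(\xi)=\tfrac12\norm{\xi}^2+\frac1{b-a}\min_z\Big\{\lambda f(x)-\tfrac12\norm{x}^2+\tfrac a2\norm{z}^2\ :\ x=(b-a)\xi+az\Big\}.
\end{equation}

\begin{proposition}[Normalization]\label{prop:norm}
Let $\mu$ and $L$ be given by~\eqref{eq:eta}.
\begin{itemize}
\item[(i)] $Q\in\FF[\mu,L]$. Evaluating $\nabla Q$ takes one gradient of $f$ if $a=0$, and one proximal step on $f$ if $a>0$. If $f$ is quadratic, so is $Q$, with Hessian $H=\eta(\lambda\nabla^2f)$.
\item[(ii)] If $\nabla Q(P(z))+z-P(z)=0$, then $x=D(z)$ satisfies $x-z\in\lambda\partial f(x)$ and is a stationary point of $F$.
\item[(iii)] If $F$ is coercive, so is $E$. If $f$ and $h$ are definable, so is $E$. If $a=0$, then $E(\xi)=F(b\xi)/b$.
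\end{itemize}
\end{proposition}

\begin{proof}
\textbf{(i)} For $a=0$ we have $\nabla Q(\xi)=\lambda\nabla f(b\xi)+(1-b)\xi$. For $a>0$, minimizing over $x$ instead of $z$ in~\eqref{eq:Q} gives
\[
\nabla Q(\xi)=\frac{b\xi-X(\xi)}a,\qquad X(\xi)=\prox_{\frac{a\lambda}{1-a}f}\Big(\frac{b-a}{1-a}\,\xi\Big).
\]
We conclude with~\eqref{eq:proxclass} and the identity
\begin{equation}\label{eq:etaid}
b-a\eta(s)=\frac{b-a}{1+a(s-1)} .
\end{equation}

\textbf{(ii)} Let $\xi=P(z)$ and $v=z-\xi$, so that $x=b\xi+av=(b-a)\xi+az$. For $a=0$, the equation $\nabla Q(\xi)=-v$ reads $\lambda\nabla f(x)=x-z$. For $a>0$ it reads $x=X(\xi)$, that is $(b-a)\xi-(1-a)x\in a\lambda\partial f(x)$, and the left-hand side equals $a(x-z)$. Finally $z-x\in\partial\phi(x)$.

\textbf{(iii)} At the minimizer in~\eqref{eq:Q},
\[
(b-a)E(\xi)=\lambda f(x)-\tfrac12\norm{x}^2+\tfrac a2\norm{z}^2+(b-a)\chi^*(\xi)\ge F(x),
\]
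because $h^*(x)\le\frac a2\norm{z}^2+(b-a)\chi^*(\xi)$, with equality if $a=0$. On a sublevel set of $E$ the point $x$ is therefore bounded. Hence $\chi^*(\xi)$ is bounded above, and $\xi$ is bounded since $\chi^*$ is strongly convex. Definability is preserved by conjugation and partial minimization.
\end{proof}

\subsection{Virtual stepsize}

In all our algorithms, $z_k$ is the $k$-th input of the denoiser, and
\[
x_k=D(z_k),\qquad\xi_k=P(z_k),\qquad v_k=z_k-\xi_k\in\partial\psi(\xi_k).
\]
A proximal step of size $\tau$ would split a vector $w_{k+1}$ as $\xi+\tau v$ with $v\in\partial\psi(\xi)$. We replace it by the following \emph{virtual step}, which uses one call:
\begin{equation}\label{eq:virtual}
\begin{array}{llll}
\tau\le1:& z_{k+1}=w_{k+1}+(1-\tau)v_k, & \hat\xi_{k+1}=\xi_{k+1}, & \hat v_{k+1}=v_k+\frac{v_{k+1}-v_k}\tau,\\[4pt]
\tau>1:& z_{k+1}=\xi_k+\frac{w_{k+1}-\xi_k}\tau, & \hat\xi_{k+1}=\xi_k+\tau(\xi_{k+1}-\xi_k), & \hat v_{k+1}=v_{k+1}.
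\end{array}
\end{equation}
In both cases $w_{k+1}=\hat\xi_{k+1}+\tau\hat v_{k+1}$. The vector $\hat v_{k+1}$ need not be a subgradient at $\hat\xi_{k+1}$. We measure the defect with the Fenchel gap
\[
G(\zeta,v)=\psi(\zeta)+\psi^*(v)-\ip{v}{\zeta}\ge0 .
\]

\begin{proposition}[Inequalities for the virtual step]\label{prop:virtual}\leavevmode
\begin{itemize}
\item[(i)] If $\tau\le1$, then for all $\zeta\in\dom\psi$,
\[
\ip{\hat v_{k+1}}{\xi_{k+1}-\zeta}\ge\psi(\xi_{k+1})-\psi(\zeta)+\tfrac1\tau\big(G(\zeta,v_{k+1})-(1-\tau)G(\zeta,v_k)\big).
\]
\item[(ii)] Let $v^*\in\partial\psi(\xi^*)$ and $\theta=\min(\tau,1/\tau)$. Set $B_k=G(\xi^*,v_k)$ if $\tau\le1$ and $B_k=G(\xi_k,v^*)$ if $\tau>1$. Then $0\le B_k\le\frac14\norm{z_k-\xi^*-v^*}^2$ and
\[
\ip{\hat\xi_{k+1}-\xi^*}{\hat v_{k+1}-v^*}\ge\tfrac1\theta\big(B_{k+1}-(1-\theta)B_k\big).
\]
\end{itemize}
\end{proposition}

\begin{remark}
For $\tau\le1$, the virtual step is a Bregman proximal step with kernel $\frac12\norm{\cdot}^2+(1-\tau)\psi$, and (i) is a three-points inequality in the sense of~\cite{CT}. Point (ii) is a form of the weighted off-by-one inequality of~\cite{LRP}, applied to $\psi$ or to $\psi^*$.
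\end{remark}

\begin{proof}
\textbf{(i)} Since $G(\xi_{k+1},v_{k+1})=0\le G(\xi_{k+1},v_k)$,
\begin{align*}
\ip{v_{k+1}}{\xi_{k+1}-\zeta}&=\psi(\xi_{k+1})-\psi(\zeta)+G(\zeta,v_{k+1}),\\
\ip{v_k}{\xi_{k+1}-\zeta}&\le\psi(\xi_{k+1})-\psi(\zeta)+G(\zeta,v_k).
\end{align*}
Subtract $1-\tau$ times the second line from the first, and divide by $\tau$.

\textbf{(ii)} For $\tau\le1$, take $\zeta=\xi^*$ in (i) and use $\psi(\xi_{k+1})-\psi(\xi^*)\ge\ip{v^*}{\xi_{k+1}-\xi^*}$. For $\tau>1$, exchange $(\psi,\xi)$ with $(\psi^*,v)$ and replace $\tau$ by $1/\tau$. The bound on $B_k$ follows from $G(\xi^*,v_k)+G(\xi_k,v^*)=\ip{\xi_k-\xi^*}{v_k-v^*}$.
\end{proof}

\subsection{A family of hard denoisers}

Two of our lower bounds use a resisting oracle~\cite{NY} on a chain shared between two functions, as in~\cite{WS}. Here one of the functions is completely known. Let $\R^n=U\oplus U'$ be an orthogonal decomposition, with fixed unit vectors $e_0\in U$ and $e'_0\in U'$. Let $\chi_0\in\FF[0,1]$ be a function on $\R$ with $\chi_0(0)=\chi_0'(0)=0$. Given orthonormal families $(e_j)_{0\le j\le J}$ in $U$ and $(e'_j)_{0\le j\le J}$ in $U'$, set
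\begin{equation}\label{eq:chain}
u_j=\tfrac12(e_{j-1}-e'_{j-1}+e_j+e'_j),\qquad\chi(z)=\sum_{j=1}^J\chi_0(\ip{z}{u_j}).
\end{equation}
The $u_j$ are orthonormal, so $\chi\in\FF[0,1]$ and it defines a denoiser of the class~\eqref{eq:class}.

\begin{lemma}\label{lem:resist}
Let $J>N$ and $\dim U,\dim U'\ge J+N+2$, and fix $f$ and $z_0$. For every algorithm with $N$ calls, the two families can be chosen so that the output is orthogonal to $e_j$ and $e'_j$ for all $j>N$.
\end{lemma}

\begin{proof}
On receiving the $k$-th query, choose $e_k$ and $e'_k$ orthogonal to the earlier vectors and to the first $k$ queries. After the output is returned, choose the remaining vectors in the same way and also orthogonal to the output. The $k$-th query is then orthogonal to $u_j$ for all $j>k$. Its answer depends only on $u_1,\dots,u_k$, which were already fixed when the answer was given.
\end{proof}

\section{PnP Peaceman-Rachford Splitting with virtual stepsize (PnP-$\tau$PRS)}\label{sec:cvx}

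In this section $\lambda\mu_f>M$, which is equivalent to $\mu>0$. Both $F$ and $E$ are strongly convex, with minimizers $x^*$ and $\xi^*$. Let $v^*=-\nabla Q(\xi^*)$ and $z^*=\xi^*+v^*$. By Proposition~\ref{prop:norm}(ii), $x^*=D(z^*)$.

\subsection{$\tau$PRS and $\tau$HB algorithms}

Fix $r\in(0,1)$ and $\tau>0$. Start from $z_0$, with $w_1=\xi_0-\tau\nabla Q(\xi_0)$ and $\bar w_0=\xi_0+\tau\nabla Q(\xi_0)$. For $k\ge1$, apply the virtual step~\eqref{eq:virtual} to $w_k$, form the reflection $\bar w_k=\hat\xi_k-\tau\hat v_k$, and update by one of the rules
\begin{align}
w_{k+1}&=\rprox_{\tau Q}(\bar w_k), &&(\tau\text{PRS})\label{eq:PRS}\\
w_{k+1}&=(1+r^2)\hat\xi_k-(1-r^2)\tau\nabla Q(\hat\xi_k)-r^2\bar w_{k-1}. &&(\tau\text{HB})\label{eq:HB}
\end{align}
Neither rule calls the denoiser. The second one reduces to Polyak's heavy ball~\cite{Pol} when $\psi=0$.

\begin{theorem}[Convergence of $\tau$PRS and $\tau$HB]\label{thm:rate}
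Assume $\mu>0$, and let $r\in(0,1)$ satisfy $r\ge r^*$. Then there is $\tau$ such that
\begin{equation}\label{eq:taucond}
1-r^2\le\tau\le\frac1{1-r^2},\qquad\frac{1-r}{1+r}\le\tau\mu\le\tau L\le\frac{1+r}{1-r}.
\end{equation}
For any such $\tau$, the iterates of~\eqref{eq:PRS} verify $\norm{z_k-z^*}\le Cr^k\norm{z_0-z^*}$, where $C$ depends only on $r$. The same holds for~\eqref{eq:HB} if $f$ is quadratic.
\end{theorem}

\begin{remark}
With an exact proximal step of size $1/\sqrt{\mu L}$, Peaceman-Rachford splitting has the Chebyshev rate~\cite{GB}. With $\tau=1$, its contraction bound is at least $(L-1)/(L+1)$. For $a=0$, $\mu_f>0$ and $\lambda\to\infty$, this is $1-O(1/\lambda)$, whereas $1-r^*\sim(b\lambda L_f)^{-1/2}$.
\end{remark}

\begin{remark}
The theorem is also of use without denoisers. For a strongly convex quadratic plus any convex $\psi$, scaled so that $\mu L=1$, rule~\eqref{eq:HB} has the Chebyshev rate with one gradient and one proximal step per iteration. By Lemma~\ref{lem:DT}, no gradient method achieves this for general smooth terms with $\mu<L$. The proof uses a unitary dilation, an idea that also underlies the equivalence between primal-dual and Douglas-Rachford methods in~\cite{OV}.
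\end{remark}

\begin{proof}
The second condition in~\eqref{eq:taucond} defines a nonempty interval of $\tau$ if and only if $L/\mu\le(1+r)^2/(1-r)^2$. This interval meets the first one if and only if $(1-r)^2\le\mu$ and $L\le(1-r)^{-2}$. These three inequalities together say that $r\ge r^*$.

Write $o_k=w_k-(\xi^*+\tau v^*)$ and $\bar o_k=\bar w_k-(\xi^*-\tau v^*)$. We first find vectors $s_k$, with $\norm{s_1}\le C\norm{\xi_0-\xi^*}$, such that
\begin{equation}\label{eq:lossless}
\norm{o_{k+1}}^2+\norm{s_{k+1}}^2\le r^2\big(\norm{\bar o_k}^2+\norm{s_k}^2\big)\qquad(k\ge1).
\end{equation}
For~\eqref{eq:PRS}, take $s_k=0$. Indeed $\rprox_{\tau Q}$ maps $\xi^*-\tau v^*$ to $\xi^*+\tau v^*$, and it is $r$-Lipschitz by~\eqref{eq:proxclass} and~\eqref{eq:taucond}.

For~\eqref{eq:HB}, define the symmetric matrix $\Theta$ by $2r\Theta=(1+r^2)\id-(1-r^2)\tau H$. By~\eqref{eq:taucond} we have $\norm{\Theta}\le1$, so $\Sigma=(\id-\Theta^2)^{1/2}$ exists and commutes with $\Theta$. Since $2(\hat\xi_k-\xi^*)=o_k+\bar o_k$, the update reads
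\[
o_{k+1}=r\Theta\bar o_k+r(\Theta o_k-r\bar o_{k-1}).
\]
The initialization gives
\[
\Theta o_1-r\bar o_0=\big(\Theta(\id-\tau H)-r(\id+\tau H)\big)(\xi_0-\xi^*)=-\frac{2r}{1-r^2}\Sigma^2(\xi_0-\xi^*).
\]
Set $s_1=-\frac{2r}{1-r^2}\Sigma(\xi_0-\xi^*)$ and $s_{k+1}=r(\Theta s_k-\Sigma\bar o_k)$. If $\Sigma s_k=\Theta o_k-r\bar o_{k-1}$, then $o_{k+1}=r(\Theta\bar o_k+\Sigma s_k)$, and therefore $\Sigma s_{k+1}=\Theta o_{k+1}-r\bar o_k$. By induction these identities hold for all $k\ge1$. Thus $(o_{k+1},s_{k+1})$ is $r$ times a rotation of $(\bar o_k,s_k)$, and~\eqref{eq:lossless} is an equality.

We now treat both rules together. The first condition in~\eqref{eq:taucond} says that $1-\theta\le r^2$. Proposition~\ref{prop:virtual}(ii) gives, for $k\ge1$,
\[
\norm{\bar o_k}^2=\norm{o_k}^2-4\tau\ip{\hat\xi_k-\xi^*}{\hat v_k-v^*}\le\norm{o_k}^2-\frac{4\tau}\theta\big(B_k-r^2B_{k-1}\big).
\]
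With~\eqref{eq:lossless}, the quantity $V_k=\norm{o_k}^2+\norm{s_k}^2+\frac{4\tau r^2}\theta B_{k-1}$ satisfies $V_{k+1}\le r^2V_k$. Moreover $V_1\le C\norm{z_0-z^*}^2$. Finally, $P$ and $\id-P$ are nonexpansive, so~\eqref{eq:virtual} gives
\[
\norm{z_{k+1}-z^*}\le\norm{o_{k+1}}+r^2\norm{z_k-z^*}.
\]
Since $r^2<r$, the result follows.
\end{proof}

\subsection{Optimality of ProxPnP-$\tau$PRS}

Fix $\lambda,a,b,\mu_f,L_f$. In dimension $n$, consider the smallest worst-case distance from the output to $x^*$ that an algorithm with $N$ calls achieves on the problems~\eqref{eq:class} with $\norm{z_0-z^*}\le1$. Let $\varepsilon_N$ be the supremum of this quantity over $n$.

\begin{theorem}[Exact minimax rate]\label{thm:minimax}
If $\lambda\mu_f>M$, then $\lim_{N\to\infty}\varepsilon_N^{1/N}=r^*$. The limit is the same if $f$ is restricted to least-squares terms.
\end{theorem}

\begin{remark}
The instance used below for the third term of $r^*$ has a quadratic $\phi$, and one call reveals $\prox_{t\phi}(z)$ for every admissible $t$. That term is the largest exactly when
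\[
\sqrt\mu+\sqrt L\ge2\quad\text{and}\quad1/\sqrt\mu+1/\sqrt L\ge2 .
\]
In this window, access to other stepsizes would not improve the rate.
\end{remark}

\begin{proof}
Since $D$ is $b$-Lipschitz, Theorem~\ref{thm:rate} gives $\limsup\varepsilon_N^{1/N}\le r^*$.

\textbf{First two terms.} Take $\lambda f=\frac s2\norm{\cdot}^2$ with a finite $s\in[\lambda\mu_f,\lambda L_f]$, $s\neq1$, and let $\nu=\eta(s)$. Then $\nu>0$, $\nu\neq1$ and $\nabla Q=\nu\id$, so $z^*$ minimizes
\[
g=\tfrac12\norm{\cdot}^2+(\nu-1)\chi .
\]
As $\chi$ ranges over $\FF[0,1]$, the function $g$ ranges over $\FF[\min(1,\nu),\max(1,\nu)]$, and a call is equivalent to a query of $(g,\nabla g)$. By Proposition~\ref{prop:norm}(ii) we have $z^*=(1-s)x^*$, so an estimate of $x^*$ yields an estimate of $z^*$. Lemma~\ref{lem:DT} gives
\[
\liminf\varepsilon_N^{1/N}\ge1-\sqrt{\min(\nu,1/\nu)} .
\]
Take $\nu=\mu$ if $\mu<1$, and let $\nu\to L$ if $L>1$.

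\textbf{Third term.} We may assume $\mu<L$. We may also assume $L_f<\infty$, because the classes increase with $L_f$. Let $r=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$ and $t_j=r^j-r^{2N+4-j}$. Then $t_{N+2}=0$ and
\begin{equation}\label{eq:rec}
\tfrac{L+\mu}2\,t_j=\tfrac{L-\mu}4\,(t_{j-1}+t_{j+1}).
\end{equation}
Take $z_0=0$ and $f(x)=\frac{\mu_f}2\norm{x_U}^2+\frac{L_f}2\norm{x_{U'}+\beta e'_0}^2$, where subscripts denote orthogonal projections. Choose $\beta$ so that $\nabla Q(\xi)=H\xi+\frac{L-\mu}2t_0e'_0$. Here $H$ equals $\mu$ on $U$ and $L$ on $U'$.

Use~\eqref{eq:chain} with $\chi_0(t)=t^2/2$ and $J=N+1$, so that $\psi$ is the indicator of the span of the $u_j$. The matrix $\ip{Hu_i}{u_j}$ is tridiagonal, with diagonal $\frac{L+\mu}2$ and off-diagonal $-\frac{L-\mu}4$. By~\eqref{eq:rec}, the gradient of $Q$ at $\sum_{j=1}^{N+1}t_ju_j$ is orthogonal to every $u_j$, so this point is $\xi^*$. In particular $\norm{z^*}\le C$ uniformly in $N$. Since $x^*=b\xi^*-a\nabla Q(\xi^*)$,
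\[
\ip{x^*}{e_{N+1}}=\tfrac12(b-a\mu)\,t_{N+1}=\tfrac12(b-a\mu)(1-r^2)\,r^{N+1},
\]
and $b-a\mu>0$ by~\eqref{eq:etaid}. Lemma~\ref{lem:resist} makes the output orthogonal to $e_{N+1}$. Replacing $\beta$ by $\beta/C$ from the start gives $\varepsilon_N\ge cr^N$.
\end{proof}

\section{PnP Proximal Gradient Descent with virtual stepsize (PnP-$\tau$PGD)}\label{sec:ncvx}

We no longer assume $\mu>0$, and we set $m=\max(0,-\mu)$.

\subsection{$\tau$PGD algorithm}

The parameters are $\alpha,\tau\in(0,1]$, a momentum $\omega\in[0,1)$ and a switch $\vartheta\in\{0,1\}$. From $z_0$, $y_0=\xi_0$ and $p_0=0$, the algorithm is
\begin{equation}\label{eq:PGD}
\left\{\begin{aligned}
q_k&=y_k+\omega p_k\\
z_{k+1}&=y_k+\tfrac{(1+\vartheta)\omega}\alpha\,p_k-\tau\nabla Q(q_k)+(1-\tau)v_k\\
y_{k+1}&=(1-\alpha)y_k+\alpha P(z_{k+1})\\
p_{k+1}&=y_{k+1}-y_k-\vartheta\omega p_k .
\end{aligned}\right.
\end{equation}
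With $d_k=y_{k+1}-y_k$ and $\hat v_{k+1}$ as in~\eqref{eq:virtual}, the second line is equivalent to
\begin{equation}\label{eq:newton}
d_k-(1+\vartheta)\omega p_k=-\alpha\tau\big(\nabla Q(q_k)+\hat v_{k+1}\big).
\end{equation}
For $\vartheta=0$, $\omega=1-\alpha$ and $\tau=1$, this is the $\alpha$PGD of~\cite{HCLP} applied to $Q+\psi$.

\begin{theorem}[Convergence of ProxPnP-$\tau$PGD]\label{thm:conv}
Assume~\eqref{eq:class}, $F$ coercive, and one of the conditions
\begin{itemize}
\item[(a)] $\vartheta=0$, $\alpha\tau L\le1$ and $\omega^2(1+\alpha\tau m)<1$;
\item[(b)] $\vartheta=1$, $f$ is quadratic and $\alpha\tau L<2$.
\end{itemize}
Then the iterates~\eqref{eq:PGD} verify:
\begin{itemize}
\item[(i)] $x_k=D(z_k)$ is bounded and its cluster points are stationary points of $F$.
\item[(ii)] If $f$ and $h$ are definable, $x_k$ converges to a stationary point of $F$.
\end{itemize}
\end{theorem}

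\begin{remark}
The parameters can be chosen in this way for every $\lambda$ and every $b$. The kinetic energy used for (a) is the one of extrapolated proximal gradient methods~\cite{WCP}. The one used for (b) is the modified energy of the leapfrog integrator~\cite{HLW}.
\end{remark}

\begin{remark}
For the relaxed schemes of~\cite{HCLP,TCP}, only cluster points are treated, and no subgradient is available at the averaged iterate. We apply Lemma~\ref{lem:KL} at $\xi_k$ instead of $y_k$. Auxiliary points are used in a similar way in~\cite{BOPR}.
\end{remark}

\begin{proof}
\textbf{Descent inequality.} Let $\Gamma_k=G(y_k,v_k)$. The function $G(\cdot,v_{k+1})$ is convex, nonnegative and zero at $\xi_{k+1}$, so $\Gamma_{k+1}\le G(y_k,v_{k+1})$. Multiply Proposition~\ref{prop:virtual}(i) at $\zeta=y_k$ by $\alpha$. By convexity of $\psi$,
\begin{equation}\label{eq:psi}
\psi(y_{k+1})-\psi(y_k)\le\ip{\hat v_{k+1}}{d_k}-\tfrac\alpha\tau\big(\Gamma_{k+1}-(1-\tau)\Gamma_k\big).
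\end{equation}

In case (a) we have $d_k=p_{k+1}$. Relations~\eqref{eq:descent} and~\eqref{eq:newton} give
\begin{align*}
Q(y_{k+1})-Q(y_k)&\le\ip{\nabla Q(q_k)}{d_k}+\tfrac L2\norm{d_k-\omega p_k}^2+\tfrac{m\omega^2}2\norm{p_k}^2,\\
\ip{\nabla Q(q_k)+\hat v_{k+1}}{d_k}&=-\tfrac1{2\alpha\tau}\big(\norm{p_{k+1}}^2-\omega^2\norm{p_k}^2+\norm{d_k-\omega p_k}^2\big).
\end{align*}
We set $\mathcal K_k=\frac1{2\alpha\tau}\norm{p_k}^2$ and $\gamma=\omega^2(1+\alpha\tau m)$.

In case (b) we have $y_{k+1}=q_k+p_{k+1}$ and $y_k=q_k-\omega p_k$. Hence
\begin{align*}
Q(y_{k+1})-Q(y_k)&=\ip{\nabla Q(q_k)}{d_k}+\tfrac12\ip{Hp_{k+1}}{p_{k+1}}-\tfrac{\omega^2}2\ip{Hp_k}{p_k},\\
\ip{\nabla Q(q_k)+\hat v_{k+1}}{d_k}&=-\tfrac1{\alpha\tau}\big(\norm{p_{k+1}}^2-\omega^2\norm{p_k}^2\big).
\end{align*}
We set $\mathcal K_k=\frac1{\alpha\tau}\norm{p_k}^2-\frac12\ip{Hp_k}{p_k}$ and $\gamma=\omega^2$.

In both cases $\gamma<1$ and $\mathcal K_k$ is a positive definite form in $p_k$. Adding~\eqref{eq:psi}, we obtain
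\begin{equation}\label{eq:lyap}
E(y_{k+1})+\mathcal K_{k+1}+\tfrac\alpha\tau\Gamma_{k+1}\le E(y_k)+\gamma\mathcal K_k+(1-\tau)\tfrac\alpha\tau\Gamma_k .
\end{equation}

\textbf{(i)} Let $R_k=\norm{\nabla Q(y_k)+v_k}+\norm{y_k-\xi_k}$. By~\eqref{eq:newton},
\[
v_{k+1}=(1-\tau)v_k-\tau\nabla Q(q_k)-\tfrac1\alpha\big(d_k-(1+\vartheta)\omega p_k\big).
\]
Also $\norm{y_{k+1}-\xi_{k+1}}\le\norm{d_k}/\alpha$ and $\norm{d_k}\le\norm{p_k}+\norm{p_{k+1}}$. As $\nabla Q$ is Lipschitz, we get $R_{k+1}\le(1-\tau)R_k+C(\norm{p_k}+\norm{p_{k+1}})$, and so
\[
R_{k+1}^2\le(1-\tau)R_k^2+C(\mathcal K_k+\mathcal K_{k+1}).
\]
Define
\[
\mathcal L_k=E(y_k)+\tfrac{1+\gamma}2\mathcal K_k+\tfrac\alpha\tau\Gamma_k+\epsilon R_k^2,\qquad\sigma_k^2=\norm{p_k}^2+\Gamma_k+R_k^2 .
\]
By~\eqref{eq:lyap}, the sum of the first three terms of $\mathcal L_k$ decreases at each step by at least $\frac{1-\gamma}2(\mathcal K_k+\mathcal K_{k+1})+\alpha\Gamma_k$. For small $\epsilon>0$ we thus have $\mathcal L_{k+1}\le\mathcal L_k-c\sigma_k^2$.

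Since $E$ is coercive, $y_k$ is bounded, $\mathcal L_k$ has a finite limit $E^*$, and $\sigma_k\to0$. Therefore $\xi_k$, $v_k$ and $z_k$ are bounded and $\nabla Q(\xi_k)+v_k\to0$. Proposition~\ref{prop:norm}(ii) applies to every cluster point of $z_k$.

\textbf{(ii)} We have $\Gamma_k=\psi(y_k)-\psi(\xi_k)-\ip{v_k}{y_k-\xi_k}$. Together with~\eqref{eq:descent}, this gives $|E(y_k)-E(\xi_k)|\le\Gamma_k+CR_k^2$. Hence
\[
|\mathcal L_k-E(\xi_k)|\le C\sigma_k^2,\qquad\dist(0,\partial E(\xi_k))\le C\sigma_k .
\]
The subgradients $v_k$ are bounded, so $\psi$ is continuous along convergent subsequences of $\xi_k$. Thus $E=E^*$ on the compact set of cluster points of $\xi_k$, and Lemma~\ref{lem:KL} applies there.

Let $\delta_k=\mathcal L_k-E^*$. If some $\delta_k$ vanishes, then $\sigma_j=0$ for all $j\ge k$. Otherwise, take $k$ large. If $E(\xi_k)-E^*\ge\delta_k/2$, then $\Phi'(\delta_k/2)\sigma_k\ge c$ by concavity. If not, then $\delta_k\le C\sigma_k^2$. In either case the concave function $\Psi(t)=\Phi(t/2)+\sqrt t$ satisfies $\Psi'(\delta_k)\sigma_k\ge c$, so
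\[
\Psi(\delta_k)-\Psi(\delta_{k+1})\ge\Psi'(\delta_k)(\mathcal L_k-\mathcal L_{k+1})\ge c\sigma_k .
\]
It follows that $\sum\sigma_k<\infty$ and $\sum\norm{d_k}<\infty$. So $y_k$ converges, and since $R_k\to0$, so does $z_k$.
\end{proof}

\subsection{Optimality of ProxPnP-$\tau$PGD}

Take $a=\mu_f=0$ and $1<b\le2$, that is $0<M\le1/2$. These classes contain all the denoisers with $L_g<1$. Write $\kappa=\lambda L_f$. We measure stationarity by the gradient of the Moreau envelope~\cite{DD},
\[
\mathcal S(x)=2M\,\norm{x-\prox_{F/(2M)}(x)} .
\]
The point $x$ is at distance $\mathcal S(x)/(2M)$ from a point where $F$ has a subgradient of norm $\mathcal S(x)$. With $x_0=D(z_0)$ and $g_0=\lambda\nabla f(x_0)+z_0-x_0\in\partial F(x_0)$, we assume
\begin{equation}\label{eq:init}
F(x_0)-\inf F\le\Delta,\qquad\norm{g_0}^2\le\kappa\Delta .
\end{equation}

\begin{theorem}[Cost of a large regularization parameter]\label{thm:complexity}
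In this setting, let $\kappa M\ge1$, $N\ge\kappa/M$ and $\Delta>0$. There are absolute constants $c,C>0$ such that:
\begin{itemize}
\item[(i)] Run~\eqref{eq:PGD} with $\vartheta=0$, $\alpha=\sqrt{M/\kappa}$, $\omega=1-\alpha$ and $\tau=1/(b\sqrt{\kappa M})$. Under~\eqref{eq:init}, $N$ calls give a computable index $K<N$ with
\[
\mathcal S(by_K)^2\le C\sqrt{\lambda L_fM}\,\Delta/N .
\]
\item[(ii)] For every algorithm with $N$ calls, there is a least-squares problem of the class, in dimension at most $CN$, that satisfies~\eqref{eq:init} and on which the output $x$ has
\[
\mathcal S(x)^2\ge c\sqrt{\lambda L_fM}\,\Delta/N .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The range $\kappa M\ge1$ is the one excluded by the condition of~\cite{HCLP} for $\alpha$PGD. The same order is known for the number of gradients of a smooth weakly convex function~\cite{CDHS}, also with an added convex term whose proximal steps have arbitrary size~\cite{KMM}. Here gradients are free and the stepsize is fixed. The proof of (i) starts from the estimate of~\cite{Tse}, and the instance in (ii) is a box-constrained relative of the chain of~\cite{CDHS}.
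\end{remark}

\begin{proof}
Here $m=b-1=bM\le1$, $L\le b\kappa$ and $N\ge\kappa/M\ge4$. For $y\in\R^n$, let $\zeta$ minimize the $m$-strongly convex function $E+m\norm{\cdot-y}^2$. Proposition~\ref{prop:norm}(iii) gives
\begin{equation}\label{eq:moreau}
\mathcal S(by)=2m\norm{y-\zeta},\qquad2m(y-\zeta)\in\partial E(\zeta),\qquad E(y)-E(\zeta)\ge\tfrac{3m}2\norm{y-\zeta}^2 .
\end{equation}

\textbf{(i)} We have $\alpha=m\tau\le\tau\le1$, $\alpha\tau L\le1$ and $\gamma=(1-\alpha)^2(1+\alpha^2)\le1-\alpha$. Inequality~\eqref{eq:lyap} does not use coercivity. Summing it, with $\mathcal K_0=\Gamma_0=0$, gives
\begin{equation}\label{eq:sumd}
\textstyle\sum_k\norm{d_k}^2\le2\tau\Delta/b .
\end{equation}
With $\omega=1-\alpha$, the scheme satisfies
\[
q_k=(1-\alpha)y_k+\alpha\xi_k,\qquad\xi_{k+1}-\xi_k=-\tau\big(\nabla Q(q_k)+\hat v_{k+1}\big).
\]
Fix $\zeta\in\dom\psi$. Apply~\eqref{eq:descent} around $q_k$, from above at $y_{k+1}$ and from below at $y_k$ and $\zeta$:
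\begin{align*}
Q(y_{k+1})\le{}&(1-\alpha)Q(y_k)+\alpha Q(\zeta)+\alpha\ip{\nabla Q(q_k)}{\xi_{k+1}-\zeta}+\tfrac{L\alpha^2}2\norm{\xi_{k+1}-\xi_k}^2\\
&+\tfrac m2\big((1-\alpha)\norm{y_k-q_k}^2+\alpha\norm{\zeta-q_k}^2\big).
\end{align*}
The last bracket equals $\alpha(1-\alpha)\norm{y_k-\zeta}^2+\alpha^2\norm{\xi_k-\zeta}^2$. Next we use $\psi(y_{k+1})\le(1-\alpha)\psi(y_k)+\alpha\psi(\xi_{k+1})$, Proposition~\ref{prop:virtual}(i), and
\[
\alpha\ip{\nabla Q(q_k)+\hat v_{k+1}}{\xi_{k+1}-\zeta}=\tfrac m2\big(\norm{\xi_k-\zeta}^2-\norm{\xi_{k+1}-\zeta}^2-\norm{\xi_{k+1}-\xi_k}^2\big).
\]
Let $I_k=E(y_k)-E(\zeta)+mG(\zeta,v_k)+\frac m2\norm{\xi_k-\zeta}^2$. Since $L\alpha^2\le m$ and $\tau\ge\alpha$, we obtain
\begin{equation}\label{eq:forget}
I_{k+1}\le(1-\alpha)I_k+\alpha m\max\big(\norm{\xi_k-\zeta}^2,\norm{y_k-\zeta}^2\big).
\end{equation}
Moreover $m\le1$ and $G(\zeta,v_0)=\psi(\zeta)-\psi(y_0)-\ip{v_0}{\zeta-y_0}$, while $g_0=\nabla Q(y_0)+v_0$. By~\eqref{eq:descent},
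\[
I_0\le\ip{g_0}{y_0-\zeta}+m\norm{y_0-\zeta}^2\le\tfrac2m\norm{g_0}^2+\tfrac{9m}8\norm{y_0-\zeta}^2 .
\]

Put $y_k=\xi_k=y_0$ for $k<0$, and define the computable quantity
\[
W_K=\sum_{j\ge1}\alpha(1-\alpha)^{j-1}\big(\norm{y_K-y_{K-j}}+\norm{y_{K-j}-\xi_{K-j}}\big)^2 .
\]
Take $\zeta$ as in~\eqref{eq:moreau} for $y=y_K$, and let $R=\norm{y_K-\zeta}$. Iterating~\eqref{eq:forget} and using $(R+t)^2\le\frac54R^2+5t^2$, we get
\[
\tfrac{3m}2R^2\le I_K\le\tfrac2m(1-\alpha)^K\norm{g_0}^2+\tfrac{9m}8\big(\tfrac54R^2+5W_K\big).
\]
Since $\frac{45}{32}<\frac32$, this gives $\mathcal S(by_K)^2\le C\big((1-\alpha)^K\kappa\Delta+m^2W_K\big)$.

We have $\sum_K\norm{y_K-y_{K-j}}^2\le j^2\sum_k\norm{d_k}^2$ and $\norm{y_{k+1}-\xi_{k+1}}\le\norm{d_k}/\alpha$. Also $\sum_j\alpha(1-\alpha)^{j-1}j^2\le2/\alpha^2$. With~\eqref{eq:sumd},
\[
m^2\sum_KW_K\le\frac{6m^2}{\alpha^2}\cdot\frac{2\tau\Delta}b=12\sqrt{\kappa M}\,\Delta .
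\]
Choose the integer $K\in[N/2,N-1]$ that minimizes $W_K$, so that $m^2W_K\le C\sqrt{\kappa M}\Delta/N$. Finally $\alpha N\ge1/\alpha$, hence $(1-\alpha)^K\le C(\alpha N)^{-3}\le C\alpha/N$, and $\kappa\alpha=\sqrt{\kappa M}$.

\textbf{(ii)} Let $\Lambda=b\kappa/4$, $\ell=\lceil\pi\sqrt{\Lambda/m}\,\rceil$ and $J=N+1+\ell^2$. As $\Lambda/m=\kappa/(4M)\ge1$, the integer $\ell$ is comparable to $\sqrt{\kappa/M}$, and $J\le CN$. Take $z_0=0$ and $\lambda f(x)=\frac\kappa2\norm{x_{U'}+\frac b2e'_0}^2$. In~\eqref{eq:chain}, let $\chi_0'$ be the projection onto $[0,1]$. Then $\psi$ is the indicator of the cube $\{\sum_jt_ju_j:0\le t_j\le1\}$. On this cube, with $t_0=1$ and $t_{J+1}=0$,
\[
E=\frac\Lambda2\sum_{j=0}^J(t_j-t_{j+1})^2-\frac m2\sum_{j=1}^Jt_j^2 .
\]
We have $F(x_0)-\inf F\le\frac b2(\Lambda+mJ)$ and $\norm{g_0}^2/\kappa=b\Lambda$. So~\eqref{eq:init} holds with $\Delta=CbmN$. Every other value of $\Delta$ is obtained by the scaling $(f,h)\mapsto(s^2f(\cdot/s),s^2h(\cdot/s))$, which multiplies $\Delta$ and $\mathcal S^2$ by $s^2$.

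Let $x=by$ be the output. By Lemma~\ref{lem:resist}, we can arrange that $\ip{y}{u_j}=0$ for $j\ge N+2$. Let $\zeta=\sum_jt_ju_j$ be as in~\eqref{eq:moreau}, $g=2m(y-\zeta)$ and $g_j=\ip{g}{u_j}$ for $j\ge1$. Split $\{N+2,\dots,J\}$ into $\ell$ blocks of $\ell$ consecutive indices. If every block contains an index with $t_j=1$, then $\norm{g}^2\ge4m^2\ell$.

Otherwise, take a block without such an index, and let $i\ge0$ be the last index before it with $t_i=1$. For $i<j\le i+\ell$ we have $t_j<1$, so $g\in\partial E(\zeta)$ implies
\[
g_j\le\Lambda(2t_j-t_{j-1}-t_{j+1})-mt_j .
\]
Let $\varsigma_l=\sin(\pi l/\ell)$. By the choice of $\ell$, we have $\Lambda(2\varsigma_l-\varsigma_{l-1}-\varsigma_{l+1})\le m\varsigma_l$ for $0<l<\ell$. Summation by parts and $t_j\ge0$ give
\[
\sum_{l=1}^{\ell-1}\varsigma_l\,g_{i+l}\le-\Lambda\varsigma_1(t_i+t_{i+\ell})\le-\frac{2\Lambda}\ell .
\]
As $\sum_l\varsigma_l^2=\ell/2$, we get $\norm{g}^2\ge8\Lambda^2/\ell^3\ge cm^2\ell$. In both cases
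\[
\mathcal S(x)^2\ge cm^2\ell\ge cM\ell\,\Delta/N\ge c\sqrt{\kappa M}\,\Delta/N .\qedhere
\]
\end{proof}

\section{Exact range of the regularization parameter for linear schemes}\label{sec:range}

We now look for the exact value of $\lambda$ at which a PnP scheme has to slow down. In this section $f$ is a least-squares term, $\mu_f=0$, $L_f<\infty$ and $b>1$. Thus $m=(b-1)/(1-a)$.

\begin{definition}[Linear scheme and growth factor]
A \emph{linear scheme} starts from $z_0$. It builds each new vector as a linear combination of earlier ones, or by applying $D$, $\nabla f$ or some $\prox_{tf}$ to an earlier one. The operations and coefficients are fixed in advance. They may depend on $\lambda,L_f,a,b$ and on time, and the memory is unlimited. We denote by $x^{(N)}$ the estimate that the scheme designates after $N$ calls.

The \emph{growth factor} of the scheme is $\rho=\limsup_N|x^{(N)}|^{1/N}$ for $n=1$, $f=0$, $D=b\id$ and $z_0=1$. The scheme is \emph{convergent} if $x^{(N)}$ tends to a stationary point of $F$ for every $z_0$ and every problem of the class with $F$ coercive and $h$ definable.
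\end{definition}

The scalar problem models a saddle point at which the denoiser expands a direction that the data do not see, and $\rho$ is the rate at which the scheme leaves it. PGD, $\alpha$PGD and standard DRS reduce to $x_{k+1}=D(x_k)$ when $f=0$, so they have $\rho=b$. Averaging this iteration with a weight $\alpha$ gives $\rho=1+\alpha(b-1)$.

For $L>0$, define $\rho^*>1$ by
\begin{equation}\label{eq:rhostar}
\rho^*+\frac1{\rho^*}=2+\frac{4m}L ,
\end{equation}
and set $\rho^*=\infty$ for $L\le0$.

\begin{theorem}[Optimal growth factor]\label{thm:growth}\leavevmode
\begin{itemize}
\item[(i)] If a linear scheme has $\rho>\rho^*$, then its estimates are unbounded on a problem of the class with $n=2$, $D$ linear and $F$ strongly convex.
\item[(ii)] Let $1<\rho<\rho^*$, and assume $L\ge2$ or $\rho\le b$. Then~\eqref{eq:PGD}, with $\vartheta=1$ and suitable parameters, is a convergent linear scheme with growth factor $\rho$.
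\end{itemize}
\end{theorem}

\begin{remark}
For $a=0$ and large $\lambda$, we have $\rho^*-1\sim2\sqrt{M/(\lambda L_f)}$. A relaxation weight of order $1/(\lambda L_f)$, as in~\cite{TCP}, gives only $\rho-1=O(1/\lambda)$. The reduction of oblivious methods to polynomials in the proof of (i) is classical, see for instance~\cite{AS}. Here the variable of the polynomial is determined by the angle between the kernel of $A$ and the direction expanded by $D$.
\end{remark}

\begin{proof}
\textbf{(i)} Here $L>0$. Take $f(x)=\frac{L_f}2x_2^2$ on $\R^2$ and $z_0=(1,0)$. For $t\in[0,1]$, let $e=(\sqrt{1-t},\sqrt t)$ and $D=a\id+(b-a)ee^\top$. Then $H=\operatorname{diag}(-m,L)$, so $\ip{He}{e}>0$ exactly when $t>t_0:=m/(L+m)$.

For these $t$, the function $F$ is strongly convex. If $a=0$, this follows from $E(\xi)=F(b\xi)/b$, since $\psi$ is the indicator of $\R e$. If $a>0$, set $B=\id+a(\lambda\nabla^2f-\id)\succ0$. Then $a\nabla^2F=B-\frac{b-a}bee^\top$, which is positive definite if and only if $(b-a)\ip{B^{-1}e}{e}<b$. By~\eqref{eq:etaid} we have $aH=b\id-(b-a)B^{-1}$, so this is again $\ip{He}{e}>0$.

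After $N$ calls, every vector built by the scheme has the form
\[
\big(p(t),\ \sqrt{t(1-t)}\,q(t)\big),\qquad\deg p\le N,\quad\deg q\le N-1,
\]
with polynomials $p$ and $q$. Indeed, $\nabla f$ and the proximal operators of $f$ are diagonal and independent of $t$, while $ee^\top$ maps $(p,q)$ to $((1-t)(p+tq),\,p+tq)$. Let $p_N$ be the first coordinate of $x^{(N)}$. Then $p_N(0)$ is the estimate on the scalar problem that defines $\rho$.

Suppose that the estimates are bounded for each $t\in(t_0,1]$. The sets $\{t\in(t_0,1]:\sup_N|p_N(t)|\le j\}$ increase to $(t_0,1]$, so their measures $\ell_j$ tend to $1-t_0$. For large $j$, Lemma~\ref{lem:remez} gives $|p_N(0)|\le j\,T_N(2/\ell_j-1)$ for all $N$. Recall that $T_N(\frac12(s+1/s))\le s^N$ for $s\ge1$, and note that
\[
\frac2{1-t_0}-1=1+\frac{2m}L=\frac12\Big(\rho^*+\frac1{\rho^*}\Big).
\]
Taking $N$-th roots and letting $N\to\infty$, then $j\to\infty$, we get $\rho\le\rho^*$.

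\textbf{(ii)} By Proposition~\ref{prop:norm}(i), the scheme is linear. By Theorem~\ref{thm:conv}(b), it is convergent for all $\omega\in[0,1)$ and all $s=\alpha\tau\in(0,1]$ with $sL<2$. On the scalar problem, $P=\id$, $v_k=0$ and $\nabla Q=-m\id$, so
\[
\begin{pmatrix}y_{k+1}\\p_{k+1}\end{pmatrix}
=\begin{pmatrix}1+sm&\omega(2+sm)\\sm&\omega(1+sm)\end{pmatrix}
\begin{pmatrix}y_k\\p_k\end{pmatrix},\qquad(y_0,p_0)=(1,0).
\]
The matrix is positive if $\omega>0$ and triangular if $\omega=0$. Moreover $y_k\le\xi_k\le y_k/\alpha$. The growth factor is therefore its largest eigenvalue, the larger root of
\[
X^2-(1+\omega)(1+sm)X+\omega .
\]
This root is continuous on the connected set of admissible $(s,\omega)$, and it tends to $1$ as $s\to0$. If $L\ge2$, it tends to $\rho^*$ as $s\to2/L$ and $\omega\to1$. If $L<2$, it equals $1+m\ge b$ at $s=1$ and $\omega=0$. The intermediate value theorem concludes.
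\end{proof}

\begin{corollary}[Range of $\lambda$ without slowdown]\label{cor:range}
Consider least-squares data terms and linear schemes with growth factor $b$.
\begin{itemize}
\item[(i)] For $a=0$, a convergent such scheme exists if $\lambda L_fM<(2-M)^2$, and none exists if $\lambda L_fM>(2-M)^2$.
\item[(ii)] For $a=1-L_g$ and $b=1+L_g$ with $0<L_g<1$, and $L_f>0$, a convergent such scheme exists for every $\lambda$ if and only if $L_g\le2\sqrt2-2\approx0.83$.
\end{itemize}
\end{corollary}

\begin{proof}
By~\eqref{eq:rhostar}, $\rho^*-b$ has the sign of $4mb-L(b-1)^2$.

In (i), we have $m=bM$, $L=b(\lambda L_f-M)$ and $1/b=1-M$. The expression equals $b^3M\big((2-M)^2-\lambda L_fM\big)$.

In (ii), we have $m=1$, and $L$ increases strictly to $b/a$ as $\lambda\to\infty$. The expression is positive for all $\lambda$ if $L_g^2\le4(1-L_g)$, and negative for large $\lambda$ otherwise.

In both cases we apply Theorem~\ref{thm:growth} with $\rho=b$.
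\end{proof}

For $M=1/2$, the threshold in (i) is $\lambda L_f=4.5$, against $2$ in the condition of~\cite{HCLP}. Their bound for standard DRS is about $L_g<0.376$, but it also covers nonconvex data terms, which (ii) does not.

\section{Conclusion}

For convex data terms, one stored vector is enough to use a unit-stepsize denoiser at the optimal rate in the settings studied here. When $\lambda\mu_f>M$, this rate is given exactly by~\eqref{eq:rstar}. In the nonconvex setting of Theorem~\ref{thm:complexity}, a large regularization parameter costs a factor $\sqrt{\lambda L_fM}$ in denoiser calls. For linear schemes on least squares, Corollary~\ref{cor:range} gives the exact point at which a slowdown begins.

These results have limits. The lower bounds of Theorems~\ref{thm:minimax} and~\ref{thm:complexity} concern deterministic algorithms and dimensions that grow with $N$. Theorem~\ref{thm:complexity} is sharp only up to absolute constants, and its parameters differ from those of Theorem~\ref{thm:growth}. The schemes rely on global bounds $a,b$, which training enforces only approximately, and we have not tested them numerically. The exact constant in Theorem~\ref{thm:complexity}, and the dependence of the complexity on $b$ for $b>2$, are left open.

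\end{document}
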